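# HALF THE FEASIBLE SHIFT: SUPERCONVERGENCE OF REGULARIZED OBSTACLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The obstacle problem for the Laplacian, with load $f$ and obstacle $\psi$, is regularized by a shifted penalty with parameter $\gamma$. We assume that the contact set stays away from the boundary and that $g=f+\Delta\psi$ is positive and $C^3$ near it. The usual shifts $0$ and $g^+$ give errors of order $\gamma^{-1}$. We show that the shift $g^+/2$, followed by an explicit pointwise correction, does better. If $g$ and the free boundary are smooth, the solution is recovered uniformly to order $\gamma^{-3/2}$ and the free boundary to order $\gamma^{-1}$, and the leading errors are identified. For an arbitrary free boundary in any dimension, one side of the uniform estimate still holds. Both orders then persist, in $L^1$ and in measure respectively, on average over small constant perturbations of the load. The averaging cannot be omitted.

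**Mathematics Subject Classification.** 49J40, 35R35, 35B25, 65K15.

*Keywords and phrases.* Obstacle problem, Moreau–Yosida regularization, superconvergence, free boundary, gradient estimate.

## 1. Introduction

We ask how accurately the solution $y^*$ and the contact set $\mathcal A^*=\{y^*=\psi\}$ of

$$\min\ \tfrac12\|\nabla y\|_{L^2}^2-(f,y)\quad\text{over } y\in H_0^1(\Omega),\ y\le\psi, \tag{1.1}$$

can be obtained from a single regularized problem

$$-\Delta y_\gamma+\lambda_\gamma=f,\qquad \lambda_\gamma=\max\big(0,\bar\lambda+\gamma(y_\gamma-\psi)\big),\qquad y_\gamma\in H_0^1(\Omega). \tag{1.2}$$

Ito and Kunisch [9] proved that the primal–dual active set method solves (1.2) from any initial guess, for every shift $\bar\lambda\in L^2(\Omega)$. With $g=f+\Delta\psi$, they singled out the infeasible choice $\bar\lambda=0$, for which $y_\gamma\ge y^*$, and the feasible choice $\bar\lambda=g^+$, for which $y_\gamma\le y^*$. For both they gave an $L^\infty$ estimate of order $\gamma^{-1}$. They also compared numerically several level sets as approximations to the free boundary $\Gamma=\partial\mathcal A^*$.

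This suggests two questions. Since the two errors have opposite signs, does an intermediate shift $\bar\lambda=\theta g^+$ converge at a higher order? And which level set is the right one? The answers are $\theta=\frac12$ and the level $\lambda_\gamma=(1-1/e)g$. They lead to the following procedure, which requires only one problem of the form (1.2).

**Recovery procedure.**

(i) *Solve (1.2) with $\bar\lambda=\frac12g^+$.*

(ii) *Set $\tilde{\mathcal A}_\gamma=\{x:\lambda_\gamma>0,\ \lambda_\gamma\ge(1-1/e)g\}$.*

(iii) *Set*

$$\tilde y_\gamma=\begin{cases}y_\gamma&\text{where }\lambda_\gamma=0,\\ \psi&\text{on }\tilde{\mathcal A}_\gamma,\\ \psi-\dfrac{g}{2\gamma}\Big(1+\log\big(1-\lambda_\gamma/g\big)\Big)^2&\text{elsewhere.}\end{cases}$$

We assume throughout that $\psi>0$ on $\partial\Omega$, and that $g$ is bounded, and positive and $C^3$ near $\mathcal A^*$. Precise hypotheses are given in Section 2.

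Our main results require nothing of the free boundary and hold in every dimension. For large $\gamma$ the function $\tilde y_\gamma$ is feasible and $\tilde y_\gamma\le y^*+C\gamma^{-3/2}$ in $\Omega$ (Theorem 3.1). If $f$ is replaced by $f+\tau$, with $\tau$ in a small interval $[0,T]$, then

$$\int_0^T\Big(\gamma^{3/2}\|\tilde y_\gamma-y^*\|_{L^1}+\gamma^2\|\nabla(\tilde y_\gamma-y^*)\|_{L^2}^2+\gamma\,|\tilde{\mathcal A}_\gamma\,\triangle\,\mathcal A^*|\Big)\,d\tau\le C \tag{1.3}$$

(Theorem 3.2). Here $\triangle$ denotes the symmetric difference.

If $g$ and $\Gamma$ are smooth, no averaging is needed. Then $\|\tilde y_\gamma-y^*\|_{L^\infty}\le C\gamma^{-3/2}$, and $\partial\tilde{\mathcal A}_\gamma$ lies within $C\gamma^{-1}$ of $\Gamma$. The leading errors are given by a weighted mean curvature of $\Gamma$, and every $\theta\in[0,1]$ other than $\frac12$ leaves an error of exact order $\gamma^{-1}$ in the inactive set (Theorem 4.1).

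As far as we know, the best orders previously available for (1.2), with a shift computed from the data, are $\gamma^{-1}$ for the solution [9, 13] and $\gamma^{-1/2}$ for the free boundary. The latter follows from the former by nondegeneracy arguments as in [2]. The closest work is that of Howison, Reisinger and Witte [8]. They use matched asymptotic expansions, in one space dimension, to find the leading corrections to the value and the exercise boundary of penalized American options. The layer expansion of Section 4 is of the same kind. Penalties of $L^1$ type can be exact [16], but they give up the Lipschitz nonlinearity on which the Newton method of [9] relies. For the mesh dependence of active set methods without regularization see [14].

Expansions are not available for a general free boundary, which may have singular points [15]. Their generic absence was proved in [5] for dimensions up to four. We use neither this result nor any classification of free boundary points. Instead we adapt Modica's gradient bound [12] to (1.2), and combine it with two energy identities in the parameter $\tau$. We also borrow a truncation argument from Caffarelli [4], the $L^1$ contraction argument from Brezis and Strauss [1], and the differentiation of the value function in $\gamma$ from Hintermüller and Kunisch [7].

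Section 2 contains the gradient bound and shows that $\tilde y_\gamma$ solves a nearby obstacle problem exactly. Section 3 treats arbitrary free boundaries and Section 4 smooth ones. Section 5 gives examples concerning sharpness. Discretization errors are not considered. Standard elliptic estimates and maximum principles are used as in [6].

## 2. The regularized problems and the recovered solution

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded Lipschitz domain. Let $f\in L^2(\Omega)$ and $\psi\in H^1(\Omega)\cap C(\bar\Omega)$, with $\psi>0$ on $\partial\Omega$ and $g=f+\Delta\psi\in L^\infty(\Omega)$. It is classical [11] that $u^*=\psi-y^*$ belongs to $C(\bar\Omega)\cap W^{2,p}_{loc}(\Omega)$ for all $p<\infty$, and that

$$\Delta u^*=g-\lambda^*,\qquad \lambda^*=g\chi_{\mathcal A^*}\ge0 .$$

In particular $\mathcal A^*$ is a compact subset of $\Omega$. We assume:

**(A)** *There is an open set $U\supset\mathcal A^*$ with $\bar U\subset\Omega$ such that $g$ is positive and $C^3$ in a neighborhood of $\bar U$.*

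Fix $T>0$ such that the contact set for the load $f+T$ is still contained in $U$. This holds for all small $T$. In Sections 2 and 3 the load is $f+\tau$ with $\tau\in[0,T]$, and we write $f$, $g$ for $f+\tau$, $g+\tau$. We take

$$\bar\lambda=\theta g^+,\quad 0\le\theta\le1,\qquad \varepsilon=\gamma^{-1/2}.$$

All statements are for sufficiently large $\gamma$. This threshold and the positive constants $C,c_0,c_1,\dots$ do not depend on $\tau$ or $\theta$, and the constants do not depend on $\gamma$.

**Lemma 2.1.** *With $k=\|g^+\|_{L^\infty}$ we have $|y_\gamma-y^*|\le k/\gamma$ in $\Omega$.*

*Proof.* At $y^*+k/\gamma$ the max-term in (1.2) is at least $\lambda^*$, and at $y^*-k/\gamma$ it vanishes. These functions are therefore a supersolution and a subsolution. □

Hence $0\le\lambda_\gamma\le2k$, and $u=\psi-y_\gamma$ is bounded in $W^{2,p}_{loc}(\Omega)$. Since $u^*$ decreases with $\tau$, there is a fixed compact set $K\subset U$ outside of which $u\ge c_0$ and $\lambda_\gamma=0$. On $\bar U$ we introduce

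$$v=\frac ug+(1-\theta)\varepsilon^2,\qquad \beta(v)=\min\Big(1,\frac v{\varepsilon^2}\Big),\qquad B(v)=\int_0^v\beta .$$

Then $\lambda_\gamma=g(1-\beta(v))$. Set $b=2\nabla g/g$, $c=\Delta g/g$ and $L=\Delta+b\cdot\nabla=g^{-2}\operatorname{div}(g^2\nabla\,\cdot\,)$. Since $\Delta(gW)=g(LW+cW)$ for any $W$, problem (1.2) gives

$$Lv=\beta(v)+h,\qquad h=-c\,\big(v-(1-\theta)\varepsilon^2\big). \tag{2.1}$$

In particular $v\in W^{3,p}_{loc}(U)$ for all $p<\infty$. Evaluating (2.1) at a negative minimum of $v$ shows that

$$v\ge-C\varepsilon^4. \tag{2.2}$$

The level sets of $v$ with values in $[e^{-2}\varepsilon^2,\varepsilon^2]$ have measure zero. Indeed, $Lv=0$ a.e. on a level set, whereas $\beta(v)+h>0$ on these.

The following one-sided bound is the basis of Section 3.

**Proposition 2.1.** *The function $P=\frac12|\nabla v|^2-B(v)$ satisfies*

$$P\le C\,(v+\varepsilon^2)^{3/2}\quad\text{in }U. \tag{2.3}$$

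*In particular, $P\le C\varepsilon^3$ and $|\nabla v|\le C\varepsilon$ on $\{v\le\varepsilon^2\}$.*

*Proof.* Put $q=v+\varepsilon^2$. By (2.2) we have $\varepsilon^2/2\le q\le C$, $\ 0\le B\le Cq$, $\ |\beta|\le1$, $\ |h|\le Cq$ and $|\nabla h|\le C(q+|\nabla v|)$. When $LP$ is computed from (2.1), the terms containing $\beta'$ cancel, and

$$LP=|D^2v|^2-\beta^2-\beta h+\nabla v\cdot\nabla h-Db\,\nabla v\cdot\nabla v\ \ge\ |D^2v|^2-\beta^2-C(q+|\nabla v|^2). \tag{2.4}$$

The identity shows that $LP$ is continuous.

Let $M=\max_{\bar U}P/q^{3/2}$. The quotient is bounded outside $K$, so we may assume that $M>0$ and that it is attained at an interior point. There $P-Mq^{3/2}$ has a maximum equal to zero, and

$$|\nabla v|^2=2B+2Mq^{3/2}>0,\qquad D^2v\,\nabla v-\beta\nabla v=\nabla P=\tfrac32Mq^{1/2}\nabla v .$$

Thus $\beta+\frac32Mq^{1/2}$ is an eigenvalue of $D^2v$, and (2.4) gives

$$LP\ge3\beta Mq^{1/2}+\tfrac94M^2q-C(1+M)q .$$

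On the other hand, at the maximum,

$$LP\le M\,L(q^{3/2})=\tfrac32Mq^{1/2}(\beta+h)+\tfrac32Mq^{-1/2}B+\tfrac32M^2q .$$

Together these yield

$$\tfrac34M^2q+\tfrac32Mq^{-1/2}(\beta q-B)\le C(1+M)q .$$

If $v\ge0$, then $\beta q-B\ge0$. If $v<0$, then $\beta q-B\ge v\ge-Cq^2$ by (2.2). In both cases $M^2\le C(1+M)$. □

We define the transition layer

$$\Lambda=\{x\in U:\ \varepsilon^2/e<v<\varepsilon^2\}.$$

Let $\rho$ be the continuous function that equals $1$ on $(-\infty,\varepsilon^2/e]$, vanishes on $[\varepsilon^2,\infty)$, and is affine in between.

**Proposition 2.2.** *We have $|\Lambda|\le C\varepsilon$ and $\int_{\{v<\varepsilon^2\}}|\beta(v)|\le C\varepsilon$.*

*Proof.* Write $\Delta v=\beta(v)+h_1$, where $h_1=h-b\cdot\nabla v$ is bounded in $H^1(U)$. Let $0\le\eta\in C_c^\infty(U)$ equal $1$ on $K$, and let $\pi_r$ be the projection onto $[-r,r]$. Differentiate the equation in $x_i$ and test with $\eta\,\pi_r(\partial_iv)$. Since $\beta'\ge0$ and $v$ is bounded in $H^2(U)$,

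$$\int_{K\cap\{|\partial_iv|<r\}}|\nabla\partial_iv|^2\le Cr .$$

By Proposition 2.1 we can take $r=C\varepsilon$ larger than $|\nabla v|$ on $\{v<\varepsilon^2\}$. On this set $\beta(v)=\Delta v+O(\varepsilon)$, so $\int_{\{v<\varepsilon^2\}}\beta^2\le C\varepsilon$. Hence $|\Lambda|\le C\varepsilon$.

Testing (2.1) with $g^2\rho(v)$ gives

$$\int g^2\rho\beta=-\int g^2\rho'|\nabla v|^2-\int g^2\rho h\le C|\Lambda|+C\varepsilon^2 .$$

Since $|\beta|\le\beta+C\varepsilon^2$ by (2.2), the second claim follows. □

For the rest of this section and in Section 3, let $\theta=\frac12$. Where $v>0$ put

$$t=1+\log(v/\varepsilon^2),\qquad \mu=\varepsilon^2|\nabla t|^2 ,$$

so that $\Lambda=\{0<t<1\}$. On $\{-1<t<1\}$ we have $\mu=1+P/B$, and (2.1) and (2.3) give

$$0\le\mu\le1+C\varepsilon,\qquad \varepsilon^2Lt=1-\mu+\varepsilon^2h/v=1-\mu+O(\varepsilon^2). \tag{2.5}$$

The function $\tilde u=\psi-\tilde y_\gamma$ equals $u$ outside $K$ and $g\,\Theta(v)$ in $U$, where

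$$\Theta(v)=\begin{cases}0,&v\le\varepsilon^2/e,\\ \varepsilon^2t^2/2,&\varepsilon^2/e\le v\le\varepsilon^2,\\ v-\varepsilon^2/2,&v\ge\varepsilon^2 .\end{cases}$$

Note that $\Theta\in C^{1,1}(\mathbb R)$, with $0\le\Theta'\le1$ and $|\Theta''|\le C\varepsilon^{-2}$.

**Proposition 2.3.** *The function $\tilde y_\gamma$ solves (1.1) with load $f+R$ and has contact set $\tilde{\mathcal A}_\gamma$, where $R=0$ outside $\Lambda$ and*

$$R=g\,(1-t)(\mu-1)+\tfrac12\varepsilon^2\,t\,(t-2+e^{1-t})\,\Delta g\quad\text{in }\Lambda. \tag{2.6}$$

*Moreover,*

$$\int_{\tilde{\mathcal A}_\gamma\triangle\mathcal A^*}g\le\|R\|_{L^1},\qquad \|\nabla(\tilde y_\gamma-y^*)\|_{L^2}^2\le C\varepsilon^2\|R\|_{L^1}. \tag{2.7}$$

*Proof.* Clearly $\tilde u\ge0$, with equality exactly on $\tilde{\mathcal A}_\gamma$. In $\Lambda$,

$$\Delta\tilde u=g\big(\mu+t\,\varepsilon^2Lt+c\,\varepsilon^2t^2/2\big)=g+R$$

by (2.5). Hence $-\Delta\tilde y_\gamma+\tilde\lambda=f+R$ in $\Omega$ with $\tilde\lambda=g\chi_{\tilde{\mathcal A}_\gamma}\ge0$. This proves the first claim.

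The difference $z=\tilde y_\gamma-y^*\in H_0^1(\Omega)$ satisfies

$$-\Delta z+\tilde\lambda-\lambda^*=R,\qquad(\tilde\lambda-\lambda^*)z\ge0,$$

and $|z|\le C\varepsilon^2$ by Lemma 2.1. Testing with $z$ gives the second estimate in (2.7). Testing with $\pi_r(z)/r$ and letting $r\to0$ gives $\int_{\{z\ne0\}}|\tilde\lambda-\lambda^*|\le\int_{\{z\neq0\}}|R|$. On $\{z=0\}$ we have $\tilde\lambda-\lambda^*=R$ a.e. This proves the first estimate. □

## 3. Convergence for arbitrary free boundaries

### 3.1. Pointwise estimates

We use the following comparison principle. If $Z\ge0$ and $\Delta Z\le g$ in an open set $D\subset\Omega$, and $Z\ge u^*$ on $\partial D$, then $Z\ge u^*$ in $D$. It holds because $u^*-Z$ is subharmonic where it is positive.

**Theorem 3.1.** *Let (A) hold and $\theta=\frac12$. Then*

$$\tilde y_\gamma\le y^*+C\gamma^{-3/2}\ \text{ in }\Omega,\qquad \big\{x\in U:\lambda_\gamma\ge(1-1/e+C\gamma^{-1/2})\,g\big\}\subset\mathcal A^* .$$

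*Proof.* Fix $\omega\in C^2(\mathbb R)$ with values in $[0,1]$ such that $\omega=0$ for $t\le-1$, $\ \omega=1-(1-t)^3/6$ on $[0,1]$, and $\omega=1$ for $t\ge1$. For $\delta=N\varepsilon$, with $N$ to be chosen, set

$$Z=\tilde u+\delta\varepsilon^2\omega(t).$$

Here $\omega(t)$ is understood as $0$ where $v\le0$ and as $1$ outside $U$.

Where $t>1$, and outside $U$, we have $\Delta Z=g$. Where $v<\varepsilon^2/e$, (2.5) gives $\Delta Z=O(\delta)\le g$. In $\Lambda$ we have $\varepsilon^2\Delta t=1-\mu+O(\varepsilon)$, and therefore

$$\varepsilon^2\Delta\omega(t)=-(1-t)\mu+\tfrac12(1-t)^2\big(1-\mu+O(\varepsilon)\big).$$

The last term in (2.6) is $O(\varepsilon^2(1-t))$. Consequently

$$\Delta Z-g=(1-t)\Big[(\mu-1)\Big(g-\frac{3-t}2\,\delta\Big)-\delta+O(\varepsilon^2+\delta\varepsilon)\Big]\quad\text{in }\Lambda .$$

Since $\mu-1\le C\varepsilon$, the bracket is negative if $N$ is fixed large enough and $\varepsilon$ is small. Thus $u^*\le Z\le\tilde u+N\varepsilon^3$, which is the first claim.

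For the second claim let $D=\{x\in U:v<e^{-1/2}\varepsilon^2\}$. With $\delta=N'\varepsilon$ set

$$Z=\tfrac12(1-\delta)\,g\,\varepsilon^2\big((t+2\delta)^+\big)^2,$$

and $Z=0$ where $v\le0$. Where $Z>0$ in $D$, (2.5) gives

$$\Delta Z=(1-\delta)\,g\,\big[1+(1-t-2\delta)(\mu-1)+O(\varepsilon^2)\big]\le(1-\delta)(1+C\varepsilon)\,g .$$

On $\partial D$ we have $t=\frac12$, so that $Z\ge\tilde u+\frac12g\,\delta\varepsilon^2$. For large $N'$ it follows that $\Delta Z\le g$ in $D$ and, by the first claim, that $Z\ge u^*$ on $\partial D$. Hence $u^*=0$ wherever $v\le e^{-1-2\delta}\varepsilon^2$. Since $\lambda_\gamma/g=1-v/\varepsilon^2$ in $D$, the inclusion follows. □

### 3.2. Estimates in the mean

The reverse of the first inequality in Theorem 3.1 can fail (Example 5.2). We show that such failures are confined to a small set of loads. A dot denotes differentiation in $\tau$, and $\chi$ is the characteristic function of $\{v<\varepsilon^2\}$.

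The first step is to show that the layer moves with a speed that is bounded from below.

**Lemma 3.1.** *The map $\tau\mapsto v$ is continuously differentiable with values in $C^1(\bar U)$, and*

$$\dot v\le C\varepsilon^2\ \text{ in }U,\qquad \dot v\le-c_1\varepsilon\ \text{ in }\Lambda .$$

*Proof.* A difference quotient $\sigma$ of $y_\gamma$ in $\tau$ solves $-\Delta\sigma+\gamma\xi\sigma=1-\xi/2$ in $H_0^1(\Omega)$, for some $0\le\xi\le1$. Since $\{v=\varepsilon^2\}$ is a null set, $\xi\to\chi$ a.e. as the increment tends to zero. Hence the quotients converge in $W^{2,p}_{loc}(\Omega)$ to the solution $\sigma=\dot y_\gamma\ge0$ of

$$-\Delta\sigma+\gamma\chi\sigma=1-\chi/2\ \ge\ \tfrac12 .$$

For the same reason $\sigma$ depends continuously on $\tau$. In a fixed neighborhood of $\partial U$ we have $-\Delta\sigma=1$, so $\sigma\ge c_2$ on $\partial U$.

Let $S=v/\varepsilon$ where $v\le\varepsilon^2$, and $S=\sqrt{2v-\varepsilon^2}$ where $v\ge\varepsilon^2$. This is a $C^{1,1}$ function of $v$, and

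$$LS=\gamma S+\frac h\varepsilon\quad\text{on }\{v<\varepsilon^2\},\qquad LS=\frac hS-\frac{2P}{S^3}\quad\text{on }\{v>\varepsilon^2\}.$$

On the second set $v+\varepsilon^2\le2S^2$, so $LS\ge-C$ there by (2.3). It follows that $-\Delta(gS)+\gamma\chi\,gS\le C$ in $U$. By comparison $\sigma\ge c_3\,gS$ in $U$, and thus $\sigma\ge c_4\varepsilon$ in $\Lambda$. Both claims now follow from (2.2) and

$$\dot v=-\big(\sigma+v-\varepsilon^2/2\big)/g .\qquad\square$$

**Proposition 3.1.** *We have $\int_0^T\|R\|_{L^1}\,d\tau\le C\varepsilon^2$.*

*Proof.* Consider the localized energy

$$Q(\tau)=\int_Ug^2\rho(v)\Big(\tfrac12|\nabla v|^2+B(v)\Big).$$

On $\{v<\varepsilon^2\}$ the last factor equals $\varepsilon^2\beta^2+P$. Hence $0\le Q\le C\varepsilon^3$ by Propositions 2.1 and 2.2. We differentiate $Q$, integrate by parts and use (2.1) to obtain

$$\dot Q=2\int_Ug\rho\Big(\tfrac12|\nabla v|^2+B\Big)-\int_Ug^2\dot v\,(\rho'P+\rho h).$$

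The first integral is nonnegative. By Lemma 3.1, $\dot v\rho'(v)\ge0$. Therefore

$$-\int_Ug^2\,\dot v\rho'\,P\le\dot Q+C\varepsilon^2\int_U|\dot v|\,\rho . \tag{3.1}$$

For fixed $x$ we have

$$\int_0^T\dot v\rho'(v)\,d\tau\le1,\qquad\int_0^T|\dot v|\,\rho(v)\,d\tau\le\int_0^T(-\dot v+C\varepsilon^2)\,\rho(v)\,d\tau\le C\varepsilon^2,$$

where the second estimate uses (2.2). Now integrate (3.1) over $[0,T]$, and use $|P|=-P+2P^+$ together with $P^+\le C\varepsilon^3$ in $\Lambda$. This gives

$$\int_0^T\!\!\int_\Lambda g^2\,\dot v\rho'\,|P|\le C\varepsilon^3 .$$

By Lemma 3.1, $\dot v\rho'\ge c_1/\varepsilon$ in $\Lambda$, so that $\int_0^T\!\int_\Lambda|P|\le C\varepsilon^4$. Finally, $|R|\le C(|P|/\varepsilon^2+\varepsilon^2)$ by (2.6). □

**Proposition 3.2.** *We have $\int_0^T\!\int_\Omega(\tilde u-u^*)\,dx\,d\tau\le C\varepsilon^3$.*

*Proof.* For $W\in\psi+H_0^1(\Omega)$ let $J(W)=\int_\Omega\big(\frac12|\nabla W|^2+gW\big)$, and define

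$$E=\min_{W\ge0}J(W),\qquad E_\gamma=\min_W\Big(J(W)+\frac1{2\gamma}\big\|(\tfrac12g^+-\gamma W)^+\big\|_{L^2}^2\Big).$$

The minimizers are $u^*$ and $u$. Both values are locally Lipschitz in the parameters. Wherever a derivative exists, it is obtained by differentiating the functional with the minimizer held fixed. Since $\gamma u=g/2-\lambda_\gamma$ on $\{\lambda_\gamma>0\}$, we find almost everywhere

$$\partial_\gamma E_\gamma=-\frac1{2\gamma^2}\int_\Omega\lambda_\gamma(g-\lambda_\gamma),\qquad \dot E_\gamma=\int_\Omega\Big(u+\frac{\lambda_\gamma}{2\gamma}\Big),\qquad \dot E=\int_\Omega u^* . \tag{3.2}$$

In $U$ we have $\lambda_\gamma(g-\lambda_\gamma)=g^2\beta(1-\beta)$, so Proposition 2.2 gives $|\partial_\gamma E_\gamma|\le C\gamma^{-5/2}$. By Lemma 2.1,

$$\|\nabla(y_\gamma-y^*)\|^2_{L^2}=(\lambda^*-\lambda_\gamma,y_\gamma-y^*)\le C/\gamma,$$

and hence $E_\gamma\to E$ as $\gamma\to\infty$. It follows that $|E_\gamma-E|\le C\varepsilon^3$ for every $\tau$. Integrating the last two identities in (3.2), we obtain

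$$\int_0^T\!\!\int_\Omega\Big(u+\frac{\lambda_\gamma}{2\gamma}-u^*\Big)\le C\varepsilon^3 .$$

It remains to check that $\tilde u\le u+\lambda_\gamma/(2\gamma)+C\varepsilon^4$. This is clear where $\lambda_\gamma=0$. Elsewhere $u+\lambda_\gamma/(2\gamma)=gv/2$, and the inequality follows from (2.2) and from $t^2\le e^{t-1}$ on $[0,1]$. □

**Theorem 3.2.** *Let (A) hold, let $\theta=\frac12$, and let the contact set for the load $f+T$ be contained in $U$. Then (1.3) holds for all sufficiently large $\gamma$, with $C$ independent of $\gamma$.*

*Proof.* By Theorem 3.1, $|\tilde u-u^*|\le\tilde u-u^*+C\varepsilon^3$. Proposition 3.2 therefore bounds the first term in (1.3). The other two terms are bounded by (2.7) and Proposition 3.1. □

**Remark 3.1.** For general $\theta$ the first integrand in (3.2) is $\lambda_\gamma(2\theta g-\lambda_\gamma)$. The limit multiplier takes only the values $0$ and $g$, and the integrand vanishes at both only if $\theta=\frac12$. This explains the choice of the shift.

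**Remark 3.2.** Take $\gamma=2^j$, multiply (1.3) by $j^{-2}$ and sum over $j$. It follows that for almost every $\tau\in[0,T]$, along this sequence,

$$\|\tilde y_\gamma-y^*\|_{L^1}=O(\gamma^{-3/2}\log^2\gamma),\qquad|\tilde{\mathcal A}_\gamma\triangle\mathcal A^*|=O(\gamma^{-1}\log^2\gamma).$$

## 4. Smooth free boundaries

We now fix the load and allow any $\theta\in[0,1]$. In addition to (A) we assume:

**(S)** *The function $g$ is $C^\infty$ near $\bar U$, the set $\mathcal A^*$ is the closure of its nonempty interior, and $\Gamma$ is a $C^\infty$ hypersurface.*

For smooth $g$ and $\mathcal A^*\ne\emptyset$, this holds whenever all free boundary points are regular [3, 10].

Let $d$ be the signed distance to $\Gamma$, positive in $\mathcal I^*=\Omega\setminus\mathcal A^*$, and let $\nu=\nabla d$. Define the weighted mean curvature

$$H=\Delta d+2\,\partial_\nu g/g\quad\text{on }\Gamma .$$

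Let $w_0$ and $w_1$ be harmonic in $\mathcal I^*$ and zero on $\partial\Omega$, with

$$w_0=g,\qquad w_1=gH/6\qquad\text{on }\Gamma .$$

We extend both smoothly into $\mathcal A^*$. Note that $w_0>0$ in $\mathcal I^*$.

The function $u^*$ is smooth up to $\Gamma$ from $\mathcal I^*$, with $u^*=|\nabla u^*|=0$ and $\partial_\nu^2u^*=g$ on $\Gamma$. Thus $\zeta=\sqrt{2u^*/g}$ extends from $\mathcal I^*\cap\bar U$ to a smooth function on $\bar U$ that is negative in the interior of $\mathcal A^*$. Near $\Gamma$ it has the form $\zeta=d+\alpha d^2+O(d^3)$, with $\alpha$ a function on $\Gamma$.

In $\mathcal I^*\cap U$ we have $\zeta L\zeta+|\nabla\zeta|^2+c\zeta^2/2=1$. Comparing the terms of order $d$ gives $(H+2\alpha)+4\alpha=0$. By smoothness we conclude that

$$|\nabla\zeta|^2=1-\zeta L\zeta+O(\zeta^2)\ \text{ in }U,\qquad L\zeta=\tfrac23H\ \text{ on }\Gamma. \tag{4.1}$$

We put $s=\zeta/\varepsilon$ and use the $C^{1,1}$ profiles

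$$V_0(s)=\begin{cases}e^{s-1},&s\le1,\\ (s^2+1)/2,&s\ge1,\end{cases}\qquad V_1(s)=\begin{cases}e^{s-1}(s^2-3s+3),&s\le1,\\ 1,&s\ge1.\end{cases}$$

For $s<1$ they satisfy $V_1''-V_1=-4(1-s)V_0$. Finally, set

$$m=\Big(\theta-\frac12\Big)\Big(\frac{w_0}g-1\Big)+\varepsilon\,\frac{w_1}g,\qquad \kappa=\Big|\theta-\frac12\Big|+\varepsilon,\qquad v_a=\varepsilon^2\big(V_0(s)+mV_1(s)\big).$$

By (4.1) and the boundary values of $w_0$ and $w_1$,

$$m=\tfrac14\varepsilon L\zeta+O(\kappa|\zeta|),\qquad|\nabla m|+|Lm|\le C\kappa. \tag{4.2}$$

The function $u_a=g\,(v_a-(1-\theta)\varepsilon^2)$ satisfies

$$u_a=u^*+\big(\theta-\tfrac12\big)\varepsilon^2w_0+\varepsilon^3w_1\quad\text{where }s\ge1, \tag{4.3}$$

and we use this formula to define $u_a$ outside $U$.

**Proposition 4.1.** *We have $|u-u_a|\le C\kappa\varepsilon^3$ in $\Omega$ and $|\nabla(u-u_a)|\le C\varepsilon^2$ in $U$.*

*Proof.* We first estimate the residual $r=\Delta u_a-g\beta(v_a)$, which we set to zero outside $U$. For $s>1$, (4.3) gives $\Delta u_a=g$. For $s<1$, every polynomial in $s$ multiplied by $e^s$ is bounded. Hence (4.1) and (4.2) yield

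$$L(\varepsilon^2V_0)=V_0\big(1+\varepsilon(1-s)L\zeta\big)+O(\varepsilon^2),\qquad L(\varepsilon^2mV_1)=mV_1''+O(\kappa\varepsilon).$$

It follows that

$$\frac{\Delta u_a}g-\frac{v_a}{\varepsilon^2}=(1-s)V_0\,(\varepsilon L\zeta-4m)+O(\kappa\varepsilon)=O(\kappa\varepsilon)\qquad\text{for }s<1 .$$

Moreover $v_a/\varepsilon^2=V_0(s)+O(\varepsilon)$ for $s\le2$, and $v_a\ge2\varepsilon^2$ for $s\ge2$. So the sets $\{v_a<\varepsilon^2\}$ and $\{s<1\}$ differ only within a strip $\Sigma=\{|s-1|\le N_0\varepsilon\}$, in which $v_a/\varepsilon^2=1+O(\varepsilon)$. Therefore

$$|r|\le C\kappa\varepsilon\,\chi_{\{s<1\}}+C\varepsilon\,\chi_\Sigma. \tag{4.4}$$

The error $z=u-u_a\in H_0^1(\Omega)$ solves $-\Delta z+\gamma\xi z=r$. Here $\xi\in[0,1]$ is the difference quotient of $\varepsilon^2\beta$ between $v$ and $v_a$, and $\xi=0$ outside $U$. On $\{s\le0\}$ we have $|v_a|\le\varepsilon^2/2$ and, by Lemma 2.1, $v\le C\varepsilon^2$. Hence $\xi\ge c_5$ on this set.

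Let $\phi\in C^{1,1}(\mathbb R)$ vanish for $s\le-1$ and satisfy

$$\phi''=\begin{cases}2+2N_0&\text{on }(-1,0),\\ -1-\varepsilon^{-1}\chi_{\{|s-1|\le N_0\varepsilon\}}&\text{on }(0,2),\\ 0&\text{on }(2,\infty).\end{cases}$$

Then $0\le\phi,\phi'\le C$, and $\phi$ is constant for $s\ge2$. Set $Z=N_1+\phi(s)$, extended as a constant outside $U$. We have

$$-\varepsilon^2\Delta Z=-\phi''|\nabla\zeta|^2-\varepsilon\phi'\Delta\zeta .$$

This is at least $-\phi''/2$ for $0<s<2$, and at least $-C$ for $s<0$. For a sufficiently large fixed $N_1$ we thus obtain

$$-\Delta Z+\gamma\xi Z\ge\tfrac12\varepsilon^{-2}\chi_{\{s<2\}}+\tfrac12\varepsilon^{-3}\chi_\Sigma .$$

By (4.4), the inequality $\kappa\ge\varepsilon$ and the maximum principle, $|z|\le C\kappa\varepsilon^3Z$. This is the first estimate. It implies $|\Delta z|\le C\varepsilon$, and the interior gradient estimate on balls of radius $\varepsilon$ gives the second. □

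**Theorem 4.1.** *Let (A) and (S) hold, and let $\gamma\to\infty$.*

(a) *For $\theta\in[0,1]$, uniformly on $\{d\ge2\gamma^{-1/2}\}$,*

$$y_\gamma=y^*-\big(\theta-\tfrac12\big)\gamma^{-1}w_0-\gamma^{-3/2}w_1+O\big(|\theta-\tfrac12|\,\gamma^{-3/2}+\gamma^{-2}\big).$$

(b) *For $\theta\in[0,1]$ and fixed $\ell\in[0,1)$, the boundary of $\{x\in U:\lambda_\gamma>\ell g\}$ is a normal graph over $\Gamma$ of height*

$$\big(1+\log(1-\ell)\big)\gamma^{-1/2}+O(\gamma^{-1}).$$

(c) *For $\theta=\frac12$,*

$$\|\tilde y_\gamma-y^*\|_{L^\infty(\Omega)}\le C\gamma^{-3/2},\qquad\|\nabla(\tilde y_\gamma-y^*)\|_{L^\infty(U)}\le C\gamma^{-1},$$

*and $\partial\tilde{\mathcal A}_\gamma$ is a normal graph over $\Gamma$ of height $-H/(2\gamma)+O(\gamma^{-3/2})$.*

*Proof.* Part (a) follows from (4.3) and Proposition 4.1.

For (b), the set in question is $\{v<(1-\ell)\varepsilon^2\}$. By Proposition 4.1 we have $v>\varepsilon^2$ for $s\ge2$, while for $s\le2$,

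$$v=\varepsilon^2V_0(s)+O(\varepsilon^3),\qquad\nabla v=\varepsilon V_0'(s)\nabla\zeta+O(\varepsilon^2). \tag{4.5}$$

The level set therefore lies in $\{s=1+\log(1-\ell)+O(\varepsilon)\}$. In this region $\partial_\nu v>0$ and $d=\varepsilon s+O(\varepsilon^2)$, which proves (b).

For (c) we have $m=\varepsilon w_1/g$, so (4.5) holds in all of $U$. Observe that $\Theta(\varepsilon^2V_0(s))=u^*/g$. Since $0\le\Theta'\le1$, we get $|\tilde u-u^*|\le C\varepsilon^3$ in $U$. Outside $U$ the same bound follows from (a). The difference $\Theta'(v)-\Theta'(\varepsilon^2V_0(s))$ is $O(\varepsilon)$ and vanishes for $s\ge2$, while $|\nabla v|\le C\varepsilon$ for $s\le2$. With (4.5) this gives the gradient estimate.

Finally, by (b) with $\ell=1-1/e$, the set $\partial\tilde{\mathcal A}_\gamma$ is a normal graph on which $s=O(\varepsilon)$. There $m=\varepsilon H/6+O(\varepsilon^3)$, and Proposition 4.1 gives

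$$1=e\,v/\varepsilon^2=1+s+3m+O(\varepsilon^2).$$

Hence $d=-\varepsilon^2H/2+O(\varepsilon^3)$. □

**Remark 4.1.** By (b) with $\ell=0$, the active set $\{\lambda_\gamma>0\}$ extends beyond $\mathcal A^*$ by $\gamma^{-1/2}+O(\gamma^{-1})$ for every $\theta$. For $\theta=1$ this is opposite to the inclusion used in the proof of [9, Theorem 3.3]. Lemma 2.1 shows that the estimate stated there is unaffected for $\bar\lambda=g^+$. Part (b) also shows that the level $\ell=1-1/e$ improves the interface for both methods of [9].

**Remark 4.2.** The correction in step (iii) is needed for a uniform estimate. By (4.5), $\gamma(y_\gamma-y^*)/g$ tends to $1-\theta$ in the interior of $\mathcal A^*$ and to $1-\theta-1/e$ on $\Gamma$. No choice of $\theta$ makes both limits vanish.

## 5. Examples

**Example 5.1.** Let $\Omega$ be the unit ball in $\mathbb R^n$, $n\ge2$. Let $f=1$, and let $\psi$ be a constant with $0<\psi<1/(2n)$. Then $\mathcal A^*$ is a closed ball of some radius $r_0\in(0,1)$, and $H=(n-1)/r_0$. For $\theta=\frac12$, Theorem 4.1 gives

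$$\gamma^{3/2}(y^*-\tilde y_\gamma)\to\frac{n-1}{6r_0}\,w_0>0\quad\text{in }\mathcal I^*,$$

and $\tilde{\mathcal A}_\gamma$ is a ball of radius

$$r_0-\frac{n-1}{2r_0\gamma}+O(\gamma^{-3/2}).$$

Theorem 4.1 applies in the same way to every load $1+\tau$. By Fatou's lemma, the exponents in the first and third terms of (1.3) cannot be improved.

**Example 5.2.** Let $\Omega=(-1,1)$, $f=1$ and $\psi=\frac12$. Then $u^*=x^2/2$ and $\mathcal A^*=\{0\}$, so (A) holds but (S) does not. For $\theta=\frac12$ the function $z=y^*-y_\gamma$ is even and concave, with

$$-z''=\lambda_\gamma=\big(\tfrac12-\gamma(x^2/2+z)\big)^+,\qquad z(\pm1)=0 .$$

Suppose that $z(0)\le\varepsilon^2/4$. Then $\lambda_\gamma\ge\frac18$ for $|x|\le\varepsilon/2$, and therefore

$$z(0)=\frac12\int_{-1}^1(1-|x|)\,\lambda_\gamma\,dx\ge\frac{\varepsilon}{32}.$$

This is a contradiction for $\varepsilon<\frac18$. By concavity, $z\ge(1-|x|)\varepsilon^2/4$. Since $\tilde y_\gamma=y_\gamma$ for $|x|\ge\varepsilon$, we obtain

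$$\|\tilde y_\gamma-y^*\|_{L^1}\ge\frac{(1-\varepsilon)^2}{4\gamma}.$$

Thus under (A) alone the estimate in Theorem 3.1 cannot be made two-sided, and the average in Theorem 3.2 cannot be replaced by a bound for each load.
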